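# Data-Driven Merton's Strategies Need Wealth Feedback: The Minimax Rate in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under power utility, Merton's strategy does not depend on wealth, and data-driven methods accordingly learn policies of time and the market factor alone. We ask whether this reduction is statistically legitimate, and how fast the strategy can be learned without it. A price taker with risk aversion $\gamma>1$ observes $n$ episodes of an unknown incomplete market with stock-factor correlation $\rho$. She has $N$ candidate policies, one of which is optimal. We prove that, already for $N$ polynomial in $n$, learners whose output ignores wealth have essentially the worst-case loss of holding the bond. With wealth feedback and $N\ge 2n$, the minimax equivalent relative wealth loss is $(\log N/n)^{\chi}$ up to a logarithmic factor, where

$$\chi=1-\frac{\gamma-1}{p},\qquad p=\gamma+\frac{\big(\sqrt{\gamma-1}-|\rho|\sqrt{\gamma}\big)_+^2}{1-\rho^2}.$$

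The exponent falls from $\gamma/(2\gamma-1)$ at $\rho=0$ to $1/\gamma$ at $\rho^2=1-1/\gamma$, and is constant thereafter. A model-free mixture of insured policies attains it. The key is a sharp drawdown inequality for Merton's optimal wealth that holds uniformly over factor markets.

## 1. Introduction

In the portfolio problem of Merton (1969) with power utility, the optimal fraction invested in the stock is independent of wealth. Dai et al. (2023) use this homotheticity to design reinforcement learning (RL) algorithms for an incomplete market with unknown coefficients. Their learned policies are functions $u(t,x)$ of time and the factor, as are those of the plug-in and empirical risk minimization (ERM) methods they compare against. They also stress that a price taker can compute the outcome of any policy from market data. In the Black–Scholes case they prove an equivalent relative wealth loss of order $\log n/n$ after $n$ episodes.

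This suggests that learning is easy for a price taker and that wealth can be discarded. But homotheticity is a statement about a *known* market. When the market is unknown, a large loss may signal a state that the data never showed. Can a learner afford to ignore wealth? If not, what is the best rate she can guarantee?

We answer both questions. A learner who ignores wealth cannot guarantee appreciably more than the bond, however large $n$ is (Theorem 1). A simple wealth floor restores consistency, with an explicit rate slower than $1/n$ (Theorem 3). No learner improves on its exponent (Theorem 4).

The floor protects against states missing from the data, and its cost depends on how far Merton's own wealth can fall. Hedging demand makes this delicate, because the optimal investor accepts losses when future opportunities improve. We determine the worst case over all factor markets (Theorem 2 and Proposition 1). This is how the correlation enters the rate.

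### Related Literature

The closest work is Dai et al. (2023), whose model and loss criterion we use. Dai et al. (2026), Nguyen and Nkuize (2026) and Li et al. (2026) extend the randomized formulation to perturbed utility and portfolio constraints. They study optimal randomized policies and policy iteration rather than minimax rates. Bazier-Matte and Delage (2018) and Rokhlin (2021) give finite-sample bounds for single-period portfolio choice. For log utility, information bounds go back to Barron and Cover (1988).

Risk aversion is known to make learning harder. For tabular problems with bounded rewards, Fei et al. (2020) and Essakine and Vernade (2026) show that exponential utility multiplies the cost of learning by a factor exponential in the horizon. Besbes and Rieger (2026) show that risk aversion changes the minimax rate in the newsvendor problem. To our knowledge, no minimax exponent was known for the factor markets considered here.

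Several of our tools are borrowed. The aggregation rule is mirror averaging (Juditsky et al. 2008), implemented by splitting wealth as in Cover (1991). Balancing truncation against an unseen rare event is familiar from heavy-tailed mean estimation (Devroye et al. 2016). The lower bound uses an Assouad-type reduction (Tsybakov 2009). At $\rho=0$, our supermartingale gives the fractional Kelly drawdown bound $\epsilon^{2\gamma-1}$ (Thorp 2006; see also Busseti et al. 2016). Its sharp extension to portfolios with hedging demand appears to be new.

Section 2 formulates the problem, Section 3 states the main results, and Section 4 presents the extremal market. Section 5 concludes. All proofs are in the appendix.

## 2. Problem Formulation

Fix $\gamma>1$, $\rho\in(-1,1)$, $T>0$ and $R>1$. Let $p$ and $\chi$ be as in the abstract, and put

$$K=\gamma(\gamma-1),\qquad \eta=\min\{1,\ |\rho|p/\sqrt K\}.$$

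We write $[M]=\{1,\dots,M\}$ and TV for total variation distance. The constants $c,C>0$ may change from line to line.

### 2.1. Market Environment and Investment Objective

In units of the bond, the stock and the factor follow

$$\frac{dS_t}{S_t}=\sigma(t,X_t)\big[\theta(t,X_t)\,dt+dB_t\big],\qquad dX_t=m(t,X_t)\,dt+\nu(t,X_t)\,dZ_t,\quad X_0=x_0 .$$

Here $B,Z$ are Brownian motions with correlation $\rho$, and $\theta$ is the Sharpe ratio. The coefficients are continuous, $\sigma>0$, and there is a unique nonexplosive weak solution.

A *strategy* is a nonanticipative functional $a$ of $(S,X)$ with $\int_0^T\sigma^2a_t^2\,dt<\infty$ almost surely. Its wealth satisfies $dW^a/W^a=a\,dS/S$ with $W_0^a=1$. Maximizing expected utility means minimizing

$$J(a)=\mathbb E\big[(W_T^a)^{1-\gamma}\big],\qquad v=\inf_a J(a)\le1 .$$

The equivalent relative wealth loss of Dai et al. (2023, Definition 2) is

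$$\operatorname{ERWL}(a)=1-\big(v/J(a)\big)^{1/(\gamma-1)} .$$

**Definition 1.** A market is *regular* if the equation

$$\partial_t\varphi+m\varphi_x+\tfrac12\nu^2(\varphi_{xx}+\varphi_x^2)-\frac{\gamma-1}{2\gamma}(\theta+\rho\nu\varphi_x)^2=0,\qquad\varphi(T,\cdot)=0, \tag{1}$$

has a classical solution $\varphi\le0$ with $v=e^{\varphi(0,x_0)}$. The class $\mathcal M(R)$ consists of the regular markets whose optimal certainty equivalent $v^{-1/(\gamma-1)}$ is at most $R$.

Regularity says that the usual verification theorem holds. The sign of $\varphi$ reflects that the bond is always available. Merton's policy is then

$$u^*=\frac{\theta+\rho\nu\varphi_x}{\gamma\sigma},$$

and we denote its wealth by $W^*$.

### 2.2. Agent's Knowledge and Minimax Loss

The agent knows $\gamma$ and $\rho$, and has a list $\mathcal U=(u_1,\dots,u_N)$ of continuous policies $u_i(t,x)$. The list could be a parametric family or a neural network with finite-precision weights. She observes $n$ independent paths of $(S,X,\sigma)$ on $[0,T]$.

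A *learner* maps these data, and any independent randomness, to a strategy $\hat a$ for a new episode. The output need not belong to the list. Since the agent is a price taker, this covers training with randomized policies. Define

$$\mathcal R(n,N)=\sup_{\mathcal U}\ \inf_{\text{learners}}\ \sup_{\substack{\text{markets in }\mathcal M(R)\\ \text{with }u^*\in\mathcal U}}\mathbb E\big[\operatorname{ERWL}(\hat a)\big].$$

A strategy is *wealth-blind* if it is a functional of the factor path alone. Let $\mathcal R^{\rm blind}(n,N)$ be the same minimax loss over learners with wealth-blind output. Such learners may still use the training data in any way. They include the offline actor-critic, plug-in and ERM methods in Dai et al. (2023).

### 2.3. A Mixture of Insured Policies

Given a policy $u$ and $\epsilon\in(0,1/4]$, define the *insured policy* $u^\epsilon$ as follows. Follow $u$ until wealth first equals $2\epsilon$. Then move $\epsilon$ permanently into the bond, and follow $u$ with the remainder. Terminal wealth is $\epsilon+W_T^u/2$ if this happens and $W_T^u$ otherwise, so it is always at least $\epsilon$.

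Our learner backtests each $u_i^\epsilon$ on each episode $j$, obtaining a terminal wealth $w_{ij}$. It computes the probability vectors

$$\omega_i^k\ \propto\ \exp\Big\{-\sum_{j\le k}(\epsilon/w_{ij})^{\gamma-1}\Big\},\quad k=0,\dots,n,\qquad \bar\omega=\frac1{n+1}\sum_{k=0}^n\omega^k. \tag{2}$$

Its output invests the share $\bar\omega_i$ of initial wealth in $u_i^\epsilon$, with no transfers between these accounts.

## 3. Theoretical Analysis

### 3.1. The Cost of Ignoring Wealth

**Theorem 1.** *For every $\zeta>0$ there is $D=D(\gamma,R,\zeta)$ such that, for all $n\ge2$ and $N\ge n^D$,*

$$1-\frac1R-\zeta\ \le\ \mathcal R^{\rm blind}(n,N)\ \le\ 1-\frac1R .$$

The upper bound is achieved by discarding the data and holding the bond. For the lower bound, the risk premium is reversed on a few narrow windows of factor values that the data are unlikely to visit. A wealth-blind investor who enters such a window keeps trading while her wealth collapses.

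### 3.2. A Drawdown Inequality for Merton's Wealth

**Theorem 2.** *In every regular market, $(W_t^*)^{-p}e^{\eta\varphi(t,X_t)}$ is a supermartingale. Consequently $\mathbb E[(W_T^*)^{-p}]\le1$, and for $0<\epsilon\le1$,*

$$\mathbb E\Big[(W_T^*)^{1-\gamma};\ \min_{t\le T}W_t^*\le\epsilon\Big]\le\epsilon^{\,p+1-\gamma}. \tag{3}$$

The bound involves neither the horizon nor the coefficient functions. As $|\rho|$ grows, the exponent $p$ falls from $2\gamma-1$ to $\gamma$. It reaches $\gamma$ at $\rho^2=1-1/\gamma$, strictly before the market becomes complete.

### 3.3. The Minimax Rate

Write $\delta=(\log N)/n$. By (3), insuring at level $\epsilon$ costs about $\epsilon^{p+1-\gamma}$. Learning among insured policies costs about $\epsilon^{1-\gamma}\delta$. The two costs balance at $\epsilon\asymp\delta^{1/p}$.

**Theorem 3.** *Let $N\ge2$ and $\delta\le1$, and run (2) with $\epsilon=\delta^{1/p}/4$. For every market in $\mathcal M(R)$ and every list, whether or not it contains $u^*$,*

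$$\mathbb E[\operatorname{ERWL}(\hat a)]\le C\min_{i\le N}\operatorname{ERWL}(u_i)+C R^{\gamma-1}\delta^{\chi},$$

*where $C$ depends only on $\gamma$.*

**Theorem 4.** *There are $c,\delta_0>0$, depending only on $(\gamma,\rho,R)$, such that for $N\ge2n$ and $\delta\le\delta_0$,*

$$\frac{c\,\delta^{\chi}}{\log^{5/2}(1/\delta)}\ \le\ \mathcal R(n,N)\ \le\ CR^{\gamma-1}\delta^{\chi}.$$

*The lower bound holds even if the learner is given $N$ fully specified markets, one of which is the true one. These markets can be chosen with smooth bounded coefficients and $|\theta|\le C'\sqrt{\log(1/\delta)/T}$, where $C'=C'(\gamma,\rho)$.*

Thus critics, policy randomization and model estimation cannot improve the exponent attained by backtests alone. Table 1 gives some values.

**Table 1.** The exponent $\chi$.

| | $\rho=0$ | $\rho=\pm0.3$ | $\rho=\pm0.5$ | $\rho=\pm0.9$ |
|---|---|---|---|---|
| $\gamma=2$ | 0.667 | 0.577 | 0.527 | 0.500 |
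| $\gamma=3$ | 0.600 | 0.484 | 0.412 | 0.333 |
| $\gamma=5$ | 0.556 | 0.424 | 0.337 | 0.200 |

Theorems 1 and 4 are worst-case statements, and their hard markets vary with $n$. Those markets have logarithmically growing Sharpe ratios or, after a time change, bounded Sharpe ratios and polylogarithmic horizons. The theorems therefore do not conflict with faster rates in a fixed parametric model such as Black–Scholes.

## 4. An Extremal Market

We now exhibit a market in which the exponent $p$ is attained. Replacing $(X,Z)$ by $(-X,-Z)$ if necessary, assume $\rho\le0$.

If $\rho^2\le1-1/\gamma$, put $\beta=\sqrt K$. Otherwise let $\beta\in(0,\sqrt K)$ be the smaller root of $\beta^2-2\gamma|\rho|\beta+K=0$. Set

$$\theta_0=\gamma-|\rho|\beta>0,\qquad m_0=\frac{\beta^2-K}{2\beta}\le0,$$

$$\theta_1=\gamma-p-(1-\eta)|\rho|\beta\le0,\qquad m_1=0 .$$

Fix $y>0$ and put $v_0=e^{-\beta y}$. For $i=0,1$, let $P_i$ be the law on $[0,\infty)$ of

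$$\frac{dS_t}{S_t}=\theta_i1_{\{t<\tau\}}dt+dB_t,\qquad dY_t=m_i1_{\{t<\tau\}}dt+dZ_t,\qquad S_0=1,\ Y_0=0,$$

where $\tau=\inf\{t:Y_t=-y\}$. The risk premium disappears at $\tau$, which is almost surely finite under both laws.

**Proposition 1.**

*(i) We have $\mathbb E_0[S_\tau^{1-\gamma}]=v_0$. Moreover, $\mathbb E_0[S_\tau^{-\gamma}W]\le v_0$ whenever $W$ is the wealth of a strategy at a finite date.*

*(ii) We have $dP_1/dP_0=v_0^{-\eta}S_\tau^{-p}$.*

*(iii) For small $\epsilon$, $\ P_0(\epsilon\le S_\tau\le e\epsilon)\ge c\,\epsilon^p\log^{-3/2}(1/\epsilon)$, where $c=c(\gamma,\rho,y)$.*

Part (i) is the first-order condition saying that holding the stock until $\tau$ is optimal under $P_0$. By (iii), this optimal wealth has no negative moment of order above $p$. Part (ii) supplies the adversary. If $P_1$ replaces $P_0$ with a hidden probability $1/M$, then $P_1$ becomes the likelier explanation once $S_\tau$ is below about $M^{-1/p}$.

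Run on the clock $\int X\,dt$, the factor $X=y+Y$ satisfies $dX=m_0X\,dt+\sqrt X\,dZ$ under $P_0$, with $\sigma=\sqrt X$ and $\theta=\theta_0\sqrt X$. This is the stochastic volatility model of Dai et al. (2023, Section 4), in the boundary case of zero long-run mean and infinite horizon.

## 5. Conclusions

Wealth is redundant in Merton's problem with power utility, but a learner who wants a uniform guarantee must react to her gains and losses. A floor is enough, and it attains the minimax exponent $\chi(\gamma,\rho)<1$. The slow rate arises even though every counterfactual return is observable, because a price taker cannot make the factor visit the states she has not seen.

We have not determined the exact logarithmic factor, or the rate for lists much shorter than the sample. The case $\gamma<1$ is not treated.

## Appendix. Proof of Statements

A linear time change maps a market with horizon $H$ to one with horizon $T$. It preserves all losses and multiplies the Sharpe ratio by $\sqrt{H/T}$. In the lower bounds we therefore choose the horizon freely.

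### A.1. Three Lemmas

**Lemma 1.** *Suppose that processes $b,h,\varphi,W^*$ satisfy*

$$\theta=\gamma b-\rho h,\qquad d\varphi=\tfrac12(Kb^2-h^2)\,dt+h\,dZ,\qquad dW^*/W^*=b(\theta\,dt+dB). \tag{4}$$

*Put $L^{s,k}=(W^*)^{-s}e^{k\varphi}$. Then $L^{\gamma-1,1}$ is a local martingale, and so is $L^{\gamma,1}W^a$ for every strategy $a$. Moreover, $L^{p,\eta}$ is a supermartingale.*

By Itô's formula, any classical solution of (1) gives (4), with $b=\sigma u^*$ and $h=\nu\varphi_x$.

*Proof.* Itô's formula gives

$$dL^{s,k}/L^{s,k}=-\tfrac12\Gamma_{s,k}\,dt-sb\,dB+kh\,dZ, \tag{5}$$

where

$$\Gamma_{s,k}=\big[s(2\gamma-1-s)-kK\big]b^2-2s(1-k)\rho bh+k(1-k)h^2 .$$

Thus $\Gamma_{\gamma-1,1}=\Gamma_{\gamma,1}=0$. The covariation rate of $dL^{\gamma,1}/L^{\gamma,1}$ with $B$ is $-\gamma b+\rho h=-\theta$. This proves the first two claims. If $\rho^2\ge1-1/\gamma$, then $(p,\eta)=(\gamma,1)$, and the third claim follows too.

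Suppose $\rho^2\le1-1/\gamma$. Then $p(1-\rho^2)=2\gamma-1-2|\rho|\sqrt K$, and hence

$$(1-\rho^2)\big(\sqrt K-|\rho|p\big)=\big(\sqrt{\gamma-1}-|\rho|\sqrt\gamma\big)\big(\sqrt\gamma-|\rho|\sqrt{\gamma-1}\big)\ge0 .$$

So $|\rho|p=\eta\sqrt K$, and

$$p(2\gamma-1-p)=2|\rho|p\sqrt K-\rho^2p^2=(2\eta-\eta^2)K.$$

Substituting,

$$\Gamma_{p,\eta}=\eta(1-\eta)\big(Kb^2-2\operatorname{sgn}(\rho)\sqrt K\,bh+h^2\big)\ge0 . \tag{6}$$

A positive local supermartingale is a supermartingale. ∎

**Lemma 2.** *Consider two equivalent laws of the observed paths with TV at most $\varepsilon^\gamma$, where $0<\varepsilon<1$. Let $J,J'$ be their objectives and $v,v'$ their values. For any strategy $a$, the strategy $a'$ with wealth $(1-\varepsilon)W^a+\varepsilon$ satisfies*

$$J'(a')\le(1-\varepsilon)^{1-\gamma}J(a)+\varepsilon .$$

*In particular, $|v-v'|\le(1-\varepsilon)^{1-\gamma}-1+\varepsilon$.*

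*Proof.* The variable $(W_T^{a'})^{1-\gamma}$ lies in $[0,\varepsilon^{1-\gamma}]$, so $J'(a')\le J(a')+\varepsilon$. Also $J(a')\le(1-\varepsilon)^{1-\gamma}J(a)$. The last claim follows by symmetry, since $v,v'\le1$. ∎

**Lemma 3.** *If $\sigma=1$ and $\theta,m,\nu$ are smooth and bounded with bounded derivatives, then the market is regular.*

*Proof.* We use the distortion transformation of Zariphopoulou (2001). Let $q=1-1/\gamma$. The substitution $f=e^{(1-q\rho^2)\varphi}$ turns (1) into

$$\partial_tf+(m-q\rho\nu\theta)f_x+\tfrac12\nu^2f_{xx}-\tfrac12q(1-q\rho^2)\theta^2f=0,\qquad f(T,\cdot)=1 .$$

For such coefficients, the Feynman–Kac formula gives a classical solution with bounded $f_x$, even if $\nu$ vanishes (Krylov 1980, Chapter 2). This solution is at most 1 and is bounded away from 0.

Hence $\varphi\le0$, and $b,h$ are bounded. So $L^{\gamma-1,1}$ is a martingale and $J(u^*)=e^{\varphi(0,x_0)}$. For any strategy $a$, convexity and Lemma 1 give

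$$J(a)\ge\mathbb E\big[\gamma(W_T^*)^{1-\gamma}-(\gamma-1)(W_T^*)^{-\gamma}W_T^a\big]\ge e^{\varphi(0,x_0)}.\qquad∎$$

### A.2. Proof of Theorem 1

Holding the bond gives the upper bound.

*The markets.* Take horizon 2 and a smooth function $g$ supported in $(0,1)$ with $\int g^2=1$. Let

$$\sigma=1,\quad m=0,\quad\nu=g(t),\quad x_0=0,\quad\theta(t,x)=g(t-1)\vartheta(x).$$

The factor is frozen at $X_1\sim\mathcal N(0,1)$ during $[1,2]$. Fix $R_0\in(1,R)$, and choose $\vartheta_0>0$ with $e^{\vartheta_0^2/(2\gamma)}=R_0$. The *base market* $\vartheta\equiv\vartheta_0$ has optimal certainty equivalent $R_0$.

For small $\varepsilon>0$, choose $d$ with $(1-\varepsilon)^d\le\varepsilon$, and put

$$M=\lceil3dn/\varepsilon\rceil,\qquad\alpha=\varepsilon/\log M,\qquad A=\vartheta_0(1-\alpha)/\alpha .$$

Divide $\mathbb R$ into intervals $I_1,\dots,I_M$ of equal Gaussian mass. For $\mathbf k\in[M]^d$, choose a smooth function $\vartheta_{\mathbf k}:\mathbb R\to[-A,\vartheta_0]$, constant near $\pm\infty$. Require it to equal $-A$ on $I_{k_1},\dots,I_{k_d}$, and to equal $\vartheta_0$ outside these intervals and their neighbors.

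Market $\mathbf k$ is within TV $3d/M\le\varepsilon/n$ of the base market. By Lemma 2, its optimal certainty equivalent tends to $R_0$ as $\varepsilon\to0$, uniformly in $n$ and $\mathbf k$. By Lemma 3, it belongs to $\mathcal M(R)$ for small $\varepsilon$. Let $\mathcal U$ list the $M^d$ Merton policies. For a suitable $D$, we have $M^d\le n^D$ for all $n\ge2$.

*A fixed wealth-blind strategy.* Realize all markets on the same $(B,Z)$. Let $F_j(z)=\mathbb E[W_2^{1-\gamma};X_1\in I_j]$ in the market $\vartheta\equiv z$. Since the strategy depends only on $X$, the variable $\log W_2$ is affine in $z$. As $(1-\alpha)\vartheta_0-\alpha A=0$, Hölder's inequality gives

$$F_j(0)\le F_j(\vartheta_0)^{1-\alpha}F_j(-A)^{\alpha}. \tag{7}$$

Call $j$ *exposed* if $F_j(-A)>1$. Suppose more than $\varepsilon M$ indices are exposed. Then at least a fraction $1-\varepsilon$ of the vectors $\mathbf k$ contain an exposed index, and these have $J_{\mathbf k}>1$.

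Suppose instead that at most $\varepsilon M$ indices are exposed, and fix any $\mathbf k$. Let $\mathcal S$ be the set of unexposed $j$ with $\vartheta_{\mathbf k}=\vartheta_0$ on $I_j$. Then $|\mathcal S|\ge(1-2\varepsilon)M$. In the market $\vartheta\equiv0$ we have $\mathbb E W_2\le1$, so Hölder's inequality gives $\mathbb E[W_2^{1-\gamma};E]\ge\mathbb P(E)^\gamma$ for every event $E$. Combining this with (7),

$$(1-2\varepsilon)^\gamma\le\sum_{j\in\mathcal S}F_j(0)\le\sum_{j\in\mathcal S}F_j(\vartheta_0)^{1-\alpha}\le M^\alpha J_{\mathbf k}^{1-\alpha}=e^\varepsilon J_{\mathbf k}^{1-\alpha}.$$

Since $\alpha\le1/2$, in both cases

$$J_{\mathbf k}\ge(1-2\varepsilon)^{2\gamma}e^{-2\varepsilon} \tag{8}$$

for at least a fraction $1-\varepsilon$ of the vectors $\mathbf k$.

*A learner.* Draw $\mathbf k$ uniformly. The law of the $n$ episodes is within TV $\varepsilon$ of their law in the base market, where the output is independent of $\mathbf k$. Hence (8) holds with probability at least $1-2\varepsilon$. The expected loss is therefore at least $1-1/R_0-o(1)$ as $\varepsilon\to0$, uniformly in $n$. Choose $R_0$ close to $R$, and then $\varepsilon$ small. ∎

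### A.3. Proof of Theorem 2

Lemma 1 gives the supermartingale property, and so $\mathbb E[(W_T^*)^{-p}]\le v^\eta\le1$.

Let $\varsigma$ be the first time that $W^*=\epsilon$. Since $\varphi\le0$ and $\eta\le1$, we have $L_\varsigma^{\gamma-1,1}\le\epsilon^{p+1-\gamma}L_\varsigma^{p,\eta}$ on $\{\varsigma\le T\}$. Optional sampling, applied to both supermartingales, gives

$$\mathbb E[L_T^{\gamma-1,1};\varsigma\le T]\le\mathbb E[L_\varsigma^{\gamma-1,1};\varsigma\le T]\le\epsilon^{p+1-\gamma}v^\eta.\qquad∎$$

### A.4. Proof of Theorem 3

*Step 1: the cost of insurance.* The supermartingale $L^{\gamma-1,1}$ starts at $v$ and has terminal mean $J(u^*)\ge v$. It is therefore a martingale. Define $dQ=v^{-1}(W_T^*)^{1-\gamma}d\mathbb P$.

Let $J(u)<\infty$. By Lemma 1, the ratio $\Xi=W^u/W^*$ is a continuous $Q$-supermartingale, and $\mathbb E_Q[\Xi_T^{1-\gamma}]=J(u)/v$. Put

$$F=\{\min_t\Xi_t\le1/2\},\qquad\pi=Q(F),\qquad A=\mathbb E_Q[\Xi_T^{1-\gamma};F].$$

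Optional sampling at the hitting time of $1/2$ gives $\mathbb E_Q[\Xi_T;F]\le\pi/2$ and $\mathbb E_Q[\Xi_T;F^c]\le1-\pi/2$. The first bound and Jensen's inequality give $A\ge2^{\gamma-1}\pi$. The second bound and $x^{1-\gamma}\ge\gamma-(\gamma-1)x$ give $\mathbb E_Q[\Xi_T^{1-\gamma};F^c]\ge1-(\gamma+1)\pi/2$. Hence

$$J(u)/v-1\ge\big(1-(\gamma+1)2^{-\gamma}\big)A,$$

and the coefficient of $A$ is positive because $\gamma>1$.

Insurance changes terminal wealth only on $G=\{\min_tW_t^u\le2\epsilon\}$, where it leaves at least $W_T^u/2$. On $G\setminus F$ we have $\min_tW_t^*\le4\epsilon$ and $W_T^u\ge W_T^*/2$. By (3),

$$J(u^\epsilon)\le J(u)+2^{\gamma-1}vA+4^{\gamma-1}(4\epsilon)^{p+1-\gamma}\le v+C\big(J(u)-v\big)+4^{\gamma-1}\delta^\chi. \tag{9}$$

*Step 2: aggregation.* The function $w\mapsto\exp\{-(\epsilon/w)^{\gamma-1}\}$ is concave on $[\epsilon,\infty)$, since its second derivative has the sign of $(\gamma-1)(\epsilon/w)^{\gamma-1}-\gamma$.

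Introduce an independent episode $n+1$, and let $\Sigma_k=\sum_i\exp\{-\sum_{j\le k}(\epsilon/w_{ij})^{\gamma-1}\}$. Concavity gives

$$\epsilon^{\gamma-1}\Big(\sum_i\omega_i^kw_{i,k+1}\Big)^{1-\gamma}\le\log\Sigma_k-\log\Sigma_{k+1}.$$

Summed over $k=0,\dots,n$, the right side is at most $\log N+\epsilon^{\gamma-1}\sum_{j\le n+1}w_{ij}^{1-\gamma}$ for each $i$. Take expectations, noting that $\omega^k$ is independent of episode $k+1$. Since $J$ is convex in the mixture weights,

$$\mathbb E J(\hat a)\le\min_iJ(u_i^\epsilon)+\frac{\epsilon^{1-\gamma}\log N}{n+1}\le\min_iJ(u_i^\epsilon)+4^{\gamma-1}\delta^\chi. \tag{10}$$

*Step 3: conversion to wealth loss.* We have $\operatorname{ERWL}(a)\le(J(a)/v-1)/(\gamma-1)$ and $1/v\le R^{\gamma-1}$. If $\operatorname{ERWL}(u_i)\le1/2$, then also $J(u_i)/v-1\le C\operatorname{ERWL}(u_i)$. So (9) and (10) prove the theorem when the best candidate has loss at most $1/2$. Otherwise the claim is trivial for $C\ge2$. ∎

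### A.5. Proof of Proposition 1

Under $P_0$, the relations (4) hold with

$$b_t=1_{\{t<\tau\}},\qquad h_t=-\beta b_t,\qquad\varphi_t=-\beta(y+Y_{t\wedge\tau}),\qquad W_t^*=S_{t\wedge\tau}.$$

We use the following observation. Let $L/L_0$ be a stochastic exponential with bounded integrand, stopped at $\tau$. Suppose that $\tau<\infty$ almost surely under the associated Girsanov law $\tilde P$. Then

$$\mathbb E_0[L_\tau/L_0]\ge\tilde P(\tau\le t)\to1\quad\text{as }t\to\infty.$$

Hence $L$ is uniformly integrable and $d\tilde P/dP_0=L_\tau/L_0$.

(i) By (5), the law associated with $L^{\gamma-1,1}$ gives $Y$, before $\tau$, the drift

$$m_0+(\gamma-1)|\rho|-\beta=-\frac{\beta^2-2(\gamma-1)|\rho|\beta+K}{2\beta}.$$

This is negative because $(\gamma-1)^2\rho^2<K$. So $\mathbb E_0[S_\tau^{1-\gamma}]=v_0$. For the inequality, hold the bond after the given date, and apply Fatou's lemma to the supermartingale $L^{\gamma,1}W^a$.

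(ii) We have $\Gamma_{p,\eta}=0$. When $\rho^2\le1-1/\gamma$, this follows from (6) with $\beta=\sqrt K$, noting that $\eta=0$ if $\rho=0$. Otherwise $(p,\eta)=(\gamma,1)$.

Under the law associated with $L^{p,\eta}$, the Sharpe ratio before $\tau$ is $\theta_0-p+\eta\beta|\rho|=\theta_1$. The drift of $Y$ is $m_0+p|\rho|-\eta\beta$. In the first case this vanishes because $m_0=0$ and $p|\rho|=\eta\sqrt K$. In the second case it equals $-(\beta^2-2\gamma|\rho|\beta+K)/(2\beta)=0$. The associated law is therefore $P_1$, and the observation applies.

(iii) Put $\ell=\log(1/\epsilon)$ and $\kappa=\tfrac12-\theta_1>0$. Under $P_1$, the time $\tau$ has density $y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$, and

$$\log S_\tau\mid\tau\ \sim\ \mathcal N\big(|\rho|y-\kappa\tau,\ (1-\rho^2)\tau\big).$$

The event $\{\ell\le\kappa\tau\le\ell+\sqrt\ell\}$ has probability at least $c/\ell$. On it, the conditional density of $\log S_\tau$ is at least $c/\sqrt\ell$ throughout $[-\ell,-\ell+1]$. Thus $P_1(\epsilon\le S_\tau\le e\epsilon)\ge c\ell^{-3/2}$. By (ii), $dP_0/dP_1\ge v_0\epsilon^p$ on this last event. ∎

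### A.6. Proof of Theorem 4

The upper bound follows from Theorem 3. For the lower bound, we first construct path-dependent markets, and then approximate them by smooth factor markets.

Choose $y$ so that $v_0>R^{1-\gamma}$. Put

$$M=\min\big\{2n,\ \lceil8\delta^{-1}\log(1/\delta)\rceil\big\},\qquad d=\Big\lfloor\frac{\log N}{\log M}\Big\rfloor,\qquad t_1=\frac{2\gamma^2\log M}{(\gamma-1)\theta_0^2}.$$

Then $M\ge1/\delta$, $d\ge1$ and $M^d\le N$. Also $dM\ge2n$ for small $\delta$. This is clear if $M=2n$. Otherwise it follows from $d\ge\log N/(2\log M)$ and $\log M\le2\log(1/\delta)$. Below, $\delta_0$ is small enough that $M$ is as large as needed.

*Step 1: markets with hidden labels.* The agent observes $(S,Y)$, the stock has unit volatility, and the horizon is $H=2+t_1$. On $[0,2]$, both $dS/S=dB$ and $dY=dZ$ are driftless.

Divide $\mathbb R$, up to endpoints, into open intervals $I_l$, $l\in[d]\times[M]$, of equal Gaussian mass. The *label* $\Lambda$ is the index of the interval containing $Y_1$. For $\mathbf k\in[M]^d$, the labels $(i,k_i)$ have type 1 and all other labels have type 0. In market $\mathbf k$, given the history up to time 2, the process $(S_{2+t}/S_2,\ Y_{2+t}-Y_2)$ has law $P_0$ or $P_1$ according to the type of $\Lambda$.

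For the analysis, continue the paths beyond $H$. Let $\tau$ be the hitting time for the shifted process, and put $V=S_{2+\tau}/S_2$.

We claim that

$$v_{\mathbf k}\le v_0+C/M. \tag{11}$$

To see this, let an informed investor hold the bond until time 2, and keep holding it on labels of type 1. On labels of type 0, she holds the stock until $2+\tau\wedge t_1$ with the share $1-1/M$ of her wealth. She invests the remaining share with the constant stock fraction $\theta_0/\gamma$.

Use the first account on $\{\tau\le t_1\}$ and the second on $\{\tau>t_1\}$. On the latter event the Sharpe ratio has been $\theta_0$ throughout $[2,H]$. Therefore

$$v_{\mathbf k}\le\frac1M+\Big(1-\frac1M\Big)^{1-\gamma}v_0+M^{\gamma-1}e^{-(\gamma-1)\theta_0^2t_1/(2\gamma)}.$$

The last term equals $1/M$, which proves (11).

*Step 2: a fixed strategy.* Let $W$ be its terminal wealth. Let $\bar{\mathbb E}_0$ and $\bar{\mathbb E}_1$ denote expectation when all labels have type 0 and type 1, respectively. With $\Phi(x)=x^{1-\gamma}-\gamma+(\gamma-1)x\ge0$, define

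$$e_{ij}=\bar{\mathbb E}_0\big[V^{1-\gamma}\Phi(W/V)\mid\Lambda=(i,j)\big],\qquad f_{ij}=\bar{\mathbb E}_1\big[W^{1-\gamma}\mid\Lambda=(i,j)\big].$$

These quantities do not depend on $\mathbf k$. Proposition 1(i), applied conditionally at time 2, gives $\bar{\mathbb E}_0[V^{-\gamma}W]\le v_0\bar{\mathbb E}_0[W_2]\le v_0$. On labels of type 0, use the identity

$$W^{1-\gamma}=V^{1-\gamma}\Phi(W/V)+\gamma V^{1-\gamma}-(\gamma-1)V^{-\gamma}W.$$

Those labels have total probability $1-1/M$, so

$$J_{\mathbf k}\ge v_0-\frac\gamma M+\frac1d\sum_{i=1}^dG_i(k_i),\qquad G_i(k)=\frac1M\Big(\sum_{j\ne k}e_{ij}+f_{ik}\Big)\ge0. \tag{12}$$

In particular, $v_{\mathbf k}\ge v_0-\gamma/M>R^{1-\gamma}$.

By Proposition 1(ii), writing $x=W/V$,

$$e_{ij}+\frac{f_{ij}}M=\bar{\mathbb E}_0\Big[V^{1-\gamma}\Big(\Phi(x)+\frac{v_0^{-\eta}V^{-p}}{M}\,x^{1-\gamma}\Big)\ \Big|\ \Lambda=(i,j)\Big].$$

Consider the event $\{M^{-1/p}\le V\le eM^{-1/p}\}$. On it, the inner bracket is at least $\inf_{x>0}\{\Phi(x)+e^{-p}x^{1-\gamma}\}>0$, and $V^{1-\gamma}\ge cM^{(\gamma-1)/p}$. By Proposition 1(iii), its conditional probability is at least $cM^{-1}(\log M)^{-3/2}$. Hence

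$$e_{ij}+f_{ij}/M\ \ge\ \Delta:=cM^{-\chi}(\log M)^{-3/2}. \tag{13}$$

It follows that, for each $i$, we have $G_i(k)\ge\Delta/16$ for at least $3M/4$ values of $k$. Indeed, if more than $M/4$ indices $j$ have $e_{ij}\ge\Delta/2$, then this holds for every $k$, provided $M\ge8$. Otherwise (13) gives $f_{ik}/M\ge\Delta/2$ for at least $3M/4$ indices $k$.

*Step 3: a learner.* Draw $\mathbf k$ uniformly and fix $i$. Changing the label $(i,k_i)$ to type 0 changes the law of the data by at most $n/(dM)\le1/2$ in TV. After this change, the learner's output is independent of $k_i$. By Step 2,

$$\mathbb P\big(G_i(k_i)\ge\Delta/16\big)\ge\tfrac34-\tfrac12=\tfrac14 .$$

The fraction of indices $i$ with $G_i(k_i)\ge\Delta/16$ thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. On that event, (11) and (12) give

$$J_{\mathbf k}-v_{\mathbf k}\ge\Delta/128-C/M\ge\Delta/256,$$

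where the last step uses $\chi<1$. Since $v_{\mathbf k}\le1$, every learner satisfies

$$\mathbb E[\operatorname{ERWL}]\ge c\Delta\ge c\,\delta^\chi\log^{-5/2}(1/\delta). \tag{14}$$

*Step 4: encoding by a scalar factor.* Fix $n$ and $N$. Let $\mathbb W$ be the law on $[0,H]$ under which $dS/S$ and $dY$ are driftless. We construct an equation

$$dX=\bar m(t,X)\,dt+\nu(t,X)\,dY,\qquad X_0=0,$$

and functions $\psi_l(t,x)\in[0,1]$ with disjoint supports. All these functions will be smooth and bounded with bounded derivatives, and independent of $\mathbf k$. Along a sequence of such choices, we will have

$$\psi_l(t,X_t)\longrightarrow1\{\Lambda=l,\ 2\le t<2+\tau\}\quad\text{in }dt\otimes\mathbb W\text{-measure}. \tag{15}$$

Choose points $c_l\in I_l$. Take a smooth function $f$, constant near $\pm\infty$, that on each $I_l$ is positive to the left of $c_l$ and negative to its right. For large $s$, take smooth $[0,1]$-valued functions $g,\tilde g$ such that:

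- $g=1$ on $[-y,s]$, and $g=0$ outside $(-y-s^{-2},\,s+1)$;
- $\tilde g=1$ on $[-y+2/s,s]$, and $\tilde g=0$ outside $(-y+1/s,\,s+1)$.

Choose $r>0$ so small that $c_l+r[-y-1,s+1]\subset I_l$ for all $l$. For a parameter $A>0$, use the following three phases.

| Time | $\bar m$ | $\nu$ | $\psi_l$ |
|---|---|---|---|
| $[0,1)$ | $0$ | $1$ | $0$ |
| $[1,2)$ | $Af(x)$ | $0$ | $0$ |
| $[2,H]$ | $0$ | $r\sum_{l'}g\big((x-c_{l'})/r\big)$ | $\tilde g\big((x-c_l)/r\big)$ |

As $A\to\infty$, we have $X_2\to c_\Lambda$ almost surely. By continuous dependence on the initial value, $X\to c_\Lambda+rU$ on $[2,H]$ in probability, where $dU=g(U)\,dY$ and $U_2=0$.

The process $U$ equals $Y-Y_2$ until it leaves $(-y,s)$. The probability that it leaves through $s$ by time $H$ tends to zero as $s\to\infty$. After $U$ hits $-y$, the process $U+y+s^{-2}$ is a nonnegative martingale started at $s^{-2}$, so it reaches $1/s$ with probability at most $1/s$. Hence $\tilde g(U_t)\to1\{t<2+\tau\}$ in measure as $s\to\infty$.

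Finally, for fixed $s$ and $A$, replace the indicators of the three phases by smooth $[0,1]$-valued functions of $t$ that converge to them almost everywhere. The coefficients remain uniformly Lipschitz in $x$, so the solutions converge in probability by Gronwall's inequality. A diagonal sequence gives (15).

*Step 5: transfer of the lower bound.* Let $\iota(l)\in\{0,1\}$ be the type of $l$ under $\mathbf k$. Define the smooth market $\mathbf k$ by giving $dS/S$ and $dY$ the respective drifts

$$\sum_l\theta_{\iota(l)}\psi_l(t,X_t)\qquad\text{and}\qquad\sum_lm_{\iota(l)}\psi_l(t,X_t).$$

This is a factor market in the sense of Section 2.1, and it is regular by Lemma 3.

The drifts are uniformly bounded and, by (15), converge in measure to those of Step 1. All laws are equivalent to $\mathbb W$. By Girsanov's theorem and bounded convergence, the relative entropy of each market of Step 1 with respect to its smooth version tends to zero. By Pinsker's inequality, so does their TV. Lemma 2 then shows that the values converge to $v_{\mathbf k}>R^{1-\gamma}$. The smooth markets therefore eventually belong to $\mathcal M(R)$.

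Let $\mathcal U$ list their $M^d\le N$ Merton policies, with repetitions if needed. The factor $X$ is the same nonanticipative functional of $Y$ for every $\mathbf k$. So any learner for the smooth markets is also a learner for the markets of Step 1. Modify its output as in Lemma 2, with $\varepsilon\to0$ along the sequence.

The values are bounded away from zero, and the laws of the $n$ episodes converge in TV. Hence the expected loss of the modified learner in the markets of Step 1 exceeds that of the original learner in the smooth markets by at most $o(1)$, uniformly over learners. Far enough along the sequence, (14) therefore holds for the smooth markets with $c$ halved.

Throughout, the learner was allowed to know the whole family of markets. Rescaling time to $[0,T]$ gives

$$|\theta|\le\max\{\theta_0,|\theta_1|\}\sqrt{H/T}\le C'\sqrt{\log(1/\delta)/T}.\qquad∎$$
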